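# A short proof of strong duality for convex semi-infinite programs with solution sets bounded modulo a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro proved that a semi-infinite program in $\mathbb{R}^n$, written with a closed convex cone constraint and having proper convex lower semicontinuous Lagrangians, has no duality gap if its solution set is the sum of a nonempty bounded set and a linear subspace. We give a short proof under the same assumptions. It consists in separating one point from the set of affine minorants of the Lagrangians. It uses no perturbed problems, conjugate functions, subdifferentials or finite subprograms, and the subspace needs no separate treatment. Shapiro's characterization of bounded solution sets and his minimax theorem are obtained in the same way.

*Keywords:* Semi-infinite programming; Lagrangian duality; Affine minorants; Proper separation; Minimax problems

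## 1. Introduction

We study the optimization problem

$$
(P)\qquad \operatorname*{Min}_{x\in\mathbb{R}^n} f(x)\quad\text{subject to}\quad G(x)\in K, \tag{1.1}
$$

where $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, the mapping $G$ takes values in a real linear space $\mathcal{Y}$, and $K\subset\mathcal{Y}$ is a nonempty convex cone. A semi-infinite program with constraints $g(x,\omega)\le 0$, imposed for all or for almost all $\omega\in\Omega$, has this form with $G(x):=g(x,\cdot)$. The most general sufficient condition for strong duality in Shapiro [11] is that of Proposition 3.5 there. It states that, under assumptions (A1) and (A2) below, problem (1.1) and its Lagrangian dual have the same optimal value whenever the set of optimal solutions satisfies

$$
\mathrm{Sol}(P)=A+\mathcal{L},\qquad A\ \text{nonempty and bounded},\quad \mathcal{L}\ \text{a linear subspace of }\mathbb{R}^n. \tag{1.2}
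$$

Our purpose is to simplify the proof of this theorem.

For finitely many constraints, results of this type are associated with the Clark–Duffin theorem (see [5]). For finitely supported multipliers they were given by Karney [9], and later extended to locally convex spaces [4,8]. The proofs in [4,11] establish continuity or subdifferentiability of the value function of a perturbed dual problem. Another route passes to finitely many constraints, by compactness or a Helly-type theorem (cf. [2] and [10, Section 21]), and then applies a theorem of the alternative [6]. Linear problems can also be treated by Fourier–Motzkin elimination [1].

The ingredients of our proof are classical. The treatment of convex programs through systems of linear inequalities goes back at least to [3]. Our set $M$ is, up to a sign, the union of the epigraphs of the conjugate Lagrangians, which appears for instance in [4]. The distinction between vertical and nonvertical separating hyperplanes is familiar from the proof of Slater's theorem and from linear semi-infinite duality (cf. [7]). The simplification comes from applying *proper* separation directly to $M$, without passing to its closure. The resulting hyperplane contradicts (1.2) at once, so no closedness, continuity or finite reduction has to be established.

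## 2. Weak duality

Let $\mathcal{Y}^*$ be a linear space of linear functionals on $\mathcal{Y}$. No topology on these spaces will be needed. Put

$$
K^*:=\{\lambda\in\mathcal{Y}^*:\langle\lambda,\gamma\rangle\le0\ \text{for all }\gamma\in K\},\qquad L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle .
$$

The first assumption of [11] is a closedness condition on $K$.

**Assumption (A1)** Each $\gamma\in\mathcal{Y}\setminus K$ satisfies $\langle\lambda,\gamma\rangle>0$ for some $\lambda\in K^*$.

This covers both kinds of semi-infinite constraints. For the cone of nonpositive functions in $\mathbb{R}^\Omega$, paired with finitely supported multipliers, let $\lambda$ be evaluation at a point where $\gamma$ is positive. For the cone of almost everywhere nonpositive functions in $L_p$ of a finite measure, paired with $L_q$, $1/p+1/q=1$, let $\lambda$ be the function equal to $1$ where $\gamma>0$ and to $0$ elsewhere.

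Since $K^*$ is a convex cone containing $0$, assumption (A1) gives

$$
\phi(x):=\sup_{\lambda\in K^*}L(x,\lambda)=\begin{cases}f(x),&G(x)\in K,\\ +\infty,&G(x)\notin K.\end{cases} \tag{2.1}
$$

The optimal values of $(P)$ and of its Lagrangian dual $(D)$ are thus

$$
\mathrm{val}(P)=\inf_{x\in\mathbb{R}^n}\phi(x),\qquad \mathrm{val}(D):=\sup_{\lambda\in K^*}\inf_{x\in\mathbb{R}^n}L(x,\lambda). \tag{2.2}
$$

From $L(\cdot,\lambda)\le\phi$ we get *weak duality*, $\mathrm{val}(D)\le\mathrm{val}(P)$. As in [11], *strong duality* means equality of the two values, and optimal solutions are understood to have finite objective value. Hence $\mathrm{Sol}(P)$ is the set of points at which $\phi$ attains a finite minimum.

## 3. Strong duality

The second assumption of [11] is the following.

**Assumption (A2)** All the functions $L(\cdot,\lambda)$, $\lambda\in K^*$, are proper, convex and lower semicontinuous.

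For $\lambda=0$ this makes $f$ proper, so nothing was lost by excluding the value $-\infty$ in (1.1). We use two textbook facts.

**(F1)** A proper convex lower semicontinuous function on $\mathbb{R}^n$ is the pointwise supremum of its affine minorants [10, Theorem 12.1].

**(F2)** If $C\subset\mathbb{R}^m$ is nonempty and convex and $z\notin C$, then there is a vector $u$ such that $\langle u,c-z\rangle\le0$ for all $c\in C$, with strict inequality for at least one $c\in C$ [10, Theorem 11.3].

The set $C$ in (F2) need not be closed, so we recall the standard proof. Take $z=0$ and let $U$ be the unit sphere of the linear span of $C$. For $c_1,\dots,c_k\in C$, the point $q$ of least norm in their convex hull is nonzero and satisfies $\langle q,c_i\rangle\ge\|q\|^2$. Hence the compact sets $\{u\in U:\langle u,c\rangle\le0\}$, $c\in C$, have the finite intersection property, and so have a common point $u$. Being a nonzero vector in the span of $C$, it is not orthogonal to $C$.

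Now collect the affine minorants of all the Lagrangians into one subset of $\mathbb{R}^n\times\mathbb{R}$:

$$
M:=\bigcup_{\lambda\in K^*}\big\{(y,t):\ \langle y,x\rangle+t\le L(x,\lambda)\ \text{for all }x\in\mathbb{R}^n\big\}. \tag{3.1}
$$

A point of $M$ stays in $M$ when $t$ is decreased. The set $M$ is convex, because a convex combination of minorants of $L(\cdot,\lambda_1)$ and $L(\cdot,\lambda_2)$ is a minorant of $L(\cdot,\lambda)$, where $\lambda$ is the same combination of $\lambda_1$ and $\lambda_2$. By (A2) and (F1), $M$ is nonempty and

$$
\phi(x)=\sup_{(y,t)\in M}\{\langle y,x\rangle+t\},\qquad x\in\mathbb{R}^n. \tag{3.2}
$$

The definition of the dual value reads

$$
\mathrm{val}(D)=\sup\{t:(0,t)\in M\}, \tag{3.3}
$$

with $\sup\emptyset=-\infty$.

We can now prove [11, Proposition 3.5]. The case $\mathcal{L}=\{0\}$ is [11, Proposition 3.4].

**PROPOSITION 3.1** *If* (A1), (A2) *and* (1.2) *hold, then* $\mathrm{val}(D)=\mathrm{val}(P)$.

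*Proof* Otherwise, by weak duality, there is a number $\alpha$ with $\mathrm{val}(D)<\alpha<\mathrm{val}(P)$. Then $(0,\alpha)\notin M$ by (3.3), and (F2) gives $(d,s)\in\mathbb{R}^n\times\mathbb{R}$ such that

$$
\langle y,d\rangle+s(t-\alpha)\le0\qquad\text{for all }(y,t)\in M, \tag{3.4}
$$

with strict inequality at some $(y_0,t_0)\in M$. Letting $t\to-\infty$ shows that $s\ge0$. If $s>0$, then dividing (3.4) by $s$ and using (3.2) gives $\phi(d/s)\le\alpha<\mathrm{val}(P)$, which is impossible. Therefore $s=0$, so $\langle y,d\rangle\le0$ on $M$ and $\langle y_0,d\rangle<0$.

Take $\bar x\in\mathrm{Sol}(P)$. By (3.2), $\phi(\bar x+\tau d)\le\phi(\bar x)$ for all $\tau\ge0$, so this half-line lies in $A+\mathcal{L}$. Its projection onto $\mathcal{L}^\perp$ is then bounded, which means that $d\in\mathcal{L}$. Consequently the points $\bar x-\tau d$ are optimal too. But (3.2) gives

$$
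\phi(\bar x-\tau d)\ge\langle y_0,\bar x\rangle+t_0-\tau\langle y_0,d\rangle\to+\infty\qquad\text{as }\tau\to+\infty,
$$

a contradiction. ■

Let us indicate which steps have been removed. In [11] one works with the value function $\vartheta(y)=-\sup\{t:(y,t)\in M\}$, and (3.2) corresponds to the first step there, the computation of $\vartheta^*$. That proof goes on to express $\mathrm{Sol}(P)$ through $\partial\vartheta^{**}(0)$ and to restrict $\vartheta$ and $\vartheta^{**}$ to $\mathcal{L}^\perp$. It then deduces local finiteness of $\vartheta^{**}$ from boundedness of the subdifferential, transfers this to $\vartheta$, and concludes by continuity of convex functions and the Fenchel–Moreau theorem. The single separation (3.4) replaces all of these later steps.

The route through finitely many constraints also needs a separation, inside the theorem of the alternative. Before reaching it, one factors out $\mathcal{L}$, selects finitely many constraints by compactness, and shows that they control the problem outside a bounded set as well. These preparations are not needed here.

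The characterization of bounded solution sets in [11, Proposition 3.3] can also be read from (3.2). The projection of $M$ onto $\mathbb{R}^n$ is the nonempty convex set

$$
\Gamma:=\Big\{y\in\mathbb{R}^n:\ \inf_{x\in\mathbb{R}^n}\{L(x,\lambda)-\langle y,x\rangle\}>-\infty\ \text{for some }\lambda\in K^*\Big\}. \tag{3.5}
$$

**PROPOSITION 3.2** *Let* (A1) *and* (A2) *hold and let* $\mathrm{val}(P)$ *be finite. Then the following are equivalent:* (i) $0\in\operatorname{int}\Gamma$; (ii) $\mathrm{Sol}(P)$ *is nonempty and bounded, and* $\mathrm{val}(D)=\mathrm{val}(P)$.

*Proof* Under (i), for some $\varepsilon>0$ the set $\Gamma$ contains the $2n$ vectors $\pm\varepsilon e_i$, where $e_1,\dots,e_n$ is the standard basis. By (3.2), the function $\phi$ is lower semicontinuous and satisfies $\phi(x)\ge\varepsilon\|x\|_\infty-\beta$ for some constant $\beta$. Its finite infimum is therefore attained on a nonempty bounded set, and Proposition 3.1 gives (ii).

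If (i) fails, choose $y_k\notin\Gamma$ with $y_k\to0$. By (F2) there are unit vectors $d_k$ with $\langle y-y_k,d_k\rangle\le0$ for all $y\in\Gamma$. A cluster point $d$ of $(d_k)$ is a unit vector with $\langle y,d\rangle\le0$ on $\Gamma$. By (3.2), $\phi(x+\tau d)\le\phi(x)$ for all $x$ and all $\tau\ge0$. Thus $\mathrm{Sol}(P)$ is empty or unbounded, and (ii) fails. ■

We close with the minimax theorem [11, Proposition 3.6]. It does not have to be reformulated as a semi-infinite program.

**PROPOSITION 3.3** *Let $X\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $\Omega$ be a nonempty convex subset of a linear space. Let $h:\mathbb{R}^n\times\Omega\to\mathbb{R}$ be convex in $x$ for each $\omega\in\Omega$, and concave in $\omega$ for each $x\in X$. Assume that $\sup_{\omega\in\Omega}h(\cdot,\omega)$ has a finite minimum over $X$, and that its set of minimizers is the sum of a nonempty bounded set and a linear subspace. Then*

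$$
\min_{x\in X}\sup_{\omega\in\Omega}h(x,\omega)=\sup_{\omega\in\Omega}\inf_{x\in X}h(x,\omega). \tag{3.6}
$$

*Proof* Put $L(x,\omega):=h(x,\omega)$ for $x\in X$, and $L(x,\omega):=+\infty$ otherwise. Since finite convex functions on $\mathbb{R}^n$ are continuous, each $L(\cdot,\omega)$ is proper, convex and lower semicontinuous. Let $\phi:=\sup_{\omega\in\Omega}L(\cdot,\omega)$, and define the two optimal values and the set $M$ by (2.2) and (3.1), with $\Omega$ in place of $K^*$.

Concavity of $h(x,\cdot)$ for $x\in X$ makes $M$ convex. As before, $M$ is nonempty and stable under decreasing $t$, and weak duality, (3.2) and (3.3) hold. The proof of Proposition 3.1 uses only these properties and the form of the solution set, so it applies word for word. ■
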